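\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{When can an algorithm for the simple bilevel programming (SBP) problem be stopped?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms that minimize a convex function over the solution set of another convex problem converge under weak assumptions, but convergence does not tell us when to stop. We determine exactly when a valid stopping criterion exists, if the lower level objective is known through its exact values and gradients and through a smoothness class containing it. Two conditions are necessary and sufficient. Every function in the class must be faithfully convex, and the parallel slices of the constraint set must vary continuously with at most countably many exceptions. On the Denjoy--Carleman scale the first condition is quasi-analyticity. Both conditions hold for convex programs with real analytic data. Under them, a simple algorithm encloses the lower level solution set and the bilevel optimal value to any prescribed accuracy, without being given an error bound. On a polytope in $\R^n$ it uses $O(nr\log(1/\varepsilon))$ gradients, where $r$ is the unknown exponent of the error bound. This order is optimal even among deterministic algorithms that know the error bound. If either condition fails, no algorithm can be stopped reliably, even with randomization.
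\end{abstract}
Stopping Criteria, Faithful Convexity, Error Bounds, Oracle Complexity.

\section{Introduction}
This paper is about the simple bilevel programming (SBP) problem
\begin{equation}\label{sbp}
\begin{cases}
\min f(x)\\
\mbox{subject to } x\in\argmin\{g(y):y\in C\}.
\end{cases}
\end{equation}
The following assumptions are in force unless we say otherwise.
\begin{itemize}
\item $C\subset\R^n$ is compact and convex, and $n\geq2$. The interior of $C$ is nonempty; otherwise one works in its affine hull.
\item The functions $f,g:\R^n\to\R$ are convex.
\item $g$ is continuously differentiable. Its gradient need not be Lipschitz.
\end{itemize}
We write $\alpha=\min_Cg$, $S_0=\argmin_Cg$ and $f^*=\min_{S_0}f$. The closed Euclidean unit ball is $\B$.

Dempe, Dutta, Pandit and Rao \cite{DDPR} proposed for \eqref{sbp} an algorithm, (SBP-LFS), which needs no Lipschitz gradient. It obtains a level $\alpha_k$ from a projected gradient step on $g$, and then minimizes $f$ over $\{x\in C:g(x)\leq\alpha_k+\eta_k\}$, where $\eta_k>0$. Their paper raises two linked questions. First, the algorithm is stopped by tests on successive function values, which carry no guarantee. In their portfolio experiment, the same lower level problem ends with the value $1.76\cdot10^{-3}$ in one run and $9.46\cdot10^{-3}$ in another. Second, they use \eqref{sbp} to compute the distance of a point from $S_0$, and they observe that this approach may not give an upper estimate \cite[Section 5.3]{DDPR}. In both cases one wants to \emph{know}, after finitely many steps, that the answer is accurate.

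Let us review what the literature offers. The convergence theorems of Cabot \cite{Cabot}, Solodov \cite{Solodov} and Latafat et al.\ \cite{Latafat} show that the distance to the solution set tends to zero, without bounding it. Most complexity results concern points with $f(x)\leq f^*+\varepsilon$ and $g(x)\leq\alpha+\varepsilon$. Such points can be far from $S_0$, with $f(x)$ far below $f^*$. Zhang, Chen, Xu and Zhang \cite{Zhang} proved that a zero-respecting first-order method cannot ensure $|f(x)-f^*|\leq\varepsilon$ in a prescribed number of iterations. Their instance depends on that number, so the result leaves open whether a method can decide for itself when to stop. Two-sided estimates are available under a H\"olderian error bound
\begin{equation}\label{heb}
g(x)-\alpha\geq c\,\dist(x,S_0)^r\quad\mbox{for all }x\in C;
\end{equation}
see \cite{Jiang,Zhang,Bot} and the recent sharp bounds of Song, Shi and Jiang \cite{Song}. To turn these estimates into a stopping criterion one has to know $c$ and $r$.

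Our main result, Theorem \ref{main}, characterizes the smoothness classes and constraint sets for which a stopping criterion exists. The decisive property of $g$ was introduced by Rockafellar \cite{Rock} in duality theory. A convex function is \emph{faithfully convex} if, whenever it is affine on a nondegenerate segment, it is affine on the whole line through that segment. Convex functions that are real analytic on $\R^n$ have this property. So do the functions $h(Ax)+\ip{b}{x}$ with $h$ strictly convex. By contrast, neither $C^\infty$ smoothness nor \eqref{heb} with $r=2$ and unknown $c$ is enough for a stopping criterion. The next example shows how fine the distinction is.

\begin{Example}
Let $q:\R\to\R$ be a known convex loss, and let
\begin{equation}\label{risk}
g(x)=\sum_{j=1}^\infty w_j\,q(\ip{a_j}{x}-b_j)
\end{equation}
with unknown bounded data $(a_j,b_j)$ and unknown summable weights $w_j\geq0$. Take first $q(t)=|t|^{3/2}$. If $g$ is affine on a segment, so is each term, and then every $a_j$ with $w_j>0$ is orthogonal to the segment. Thus $g$ is faithfully convex, and Theorem \ref{upper} gives a stopping criterion on every polytope. Now take $q(t)=\max\{t,0\}^{3/2}$, the function of \cite[Example 1.1]{DDPR}. Then Theorem \ref{noclass} shows that there is no stopping criterion on any $C$.
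\end{Example}

Several of our tools are classical. Wolkowicz \cite{Wolk} computed the directions of constancy of a faithfully convex function from its gradients. The stability of faithfully convex inequality systems is treated in \cite{Bank}. Our cuts modify the centre of gravity method of Levin and Newman, and our complexity lower bound uses a resisting oracle; see \cite{NY} for both. To the best of our knowledge the characterization is new, in particular the necessity of each of its two conditions. The same holds for the matching complexity bounds.

Section 2 fixes the model and states the main theorem. Section 3 collects four lemmas. Section 4 contains the algorithm and its complexity, and Section 5 proves the impossibility results. Section 6 works out examples which mark the limits of the theorem.

\section{General scheme for stopping}
We first show why a test on the size of residuals cannot work. The example is a variant of \cite[Example 2.1]{DDPR}.

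\begin{Example}
Criteria (A) and (B) of \cite{DDPR} stop when $f$ changes by at most $\varepsilon$ and $\alpha_{k+1}$ is within $\varepsilon$ of $\alpha$, respectively of $\alpha_k$. Take $C=[-1,1]^2$, $f(x)=x_1$ and $g(x)=\delta(x_1-1)^2$ with $0<4\delta\leq\min\{\varepsilon,\eta_0,\eta_1\}$. The first two relaxed problems have feasible set $C$ and optimal value $-1$. If they are solved exactly, both criteria accept the value $-1$, although $f^*=1$. Note that the signs of $\partial g/\partial x_1$ would locate $S_0$ however small $\delta$ is. \hfill$\Box$
\end{Example}

We therefore allow criteria that use all the available information. An \emph{algorithm} knows $C$, $f$, $\varepsilon$ and a class $\G$ containing $g$. A \emph{call} at $x\in\R^n$ returns $(g(x),\nabla g(x))$. At each stage the algorithm either makes a call, or stops and returns an output. Its action is a Borel function of the previous answers and of a random seed. Neither the number of calls nor the work between calls is restricted. The model covers first-order implementations of (SBP-LFS), combined with any stopping test.

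We call a set $\G$ of continuously differentiable convex functions on $\R^n$ a \emph{smoothness class} if it has the following two properties.
\begin{enumerate}
\item[(G1)] $\G$ contains every convex function that is the restriction of an entire function.
\item[(G2)] Let $g\in\G$, let $\ell$ be an affine function, let $T_j:\R^n\to\R^n$ be affine maps with uniformly bounded coefficients, and let $w_j\geq0$ be summable. Then $\ell+\sum_jw_j\,g\circ T_j\in\G$.
\end{enumerate}
The convex members of $C^k$ for $1\leq k\leq\infty$, of $C^{1,\nu}_{\rm loc}$, of a Gevrey class or of the real analytic functions form smoothness classes. In each case the bounds on the derivatives of $g\circ T_j$ on a compact set are uniform in $j$.

Next let $E\subset\R^n$ be a subspace with orthogonal projection $\pi$. The \emph{slices} of $C$ are the sets
\[
C_z=\{x\in C:\pi x=z\},\qquad z\in\pi C.
\]
We call $z$ a \emph{jump} of $C$ along $E$ if the map $z\mapsto C_z$, defined on $\pi C$, is discontinuous at $z$ in the Hausdorff distance.

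\begin{Theorem}\label{main}
For a smoothness class $\G$ the following statements are equivalent.
\begin{enumerate}[(a)]
\item For every linear $f$ and every $\varepsilon>0$ there is an algorithm which, for each $g\in\G$, with probability at least $2/3$ stops and returns a number within $\varepsilon$ of $f^*$.
\item Every member of $\G$ is faithfully convex, and $C$ has at most countably many jumps along each subspace.
\item For every $\varepsilon>0$ there is a deterministic algorithm which, for each $g\in\G$, stops and returns a compact convex set $T\subset C$ with
\begin{equation}\label{encl}
S_0\subset T\subset S_0+\varepsilon\B.
\end{equation}
\end{enumerate}
\end{Theorem}

We prove (b)$\Rightarrow$(c) in Section 4 and (a)$\Rightarrow$(b) in Section 5. The implication (c)$\Rightarrow$(a) is part of the next remark.

\begin{Remark}
Let $T$ satisfy \eqref{encl}, let $M>0$ be a Lipschitz constant of $f$ on $C$, and let $\hat x\in\argmin_Tf$. Then, for all $a\in\R^n$,
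\[
f(\hat x)\leq f^*\leq f(\hat x)+M\varepsilon,\qquad
\dist(a,T)\leq\dist(a,S_0)\leq\dist(a,T)+\varepsilon .
\]
The last inequality is the upper estimate of the distance that is missing in \cite{DDPR}. The set $T$ also serves to stop any method whose iterates $x^k\in C$ cluster only at solutions of \eqref{sbp}. The test
\[
\dist(x^k,T)\leq\varepsilon\quad\mbox{and}\quad|f(x^k)-f(\hat x)|\leq2M\varepsilon \tag{C}
\]
is eventually satisfied, and it guarantees $\dist(x^k,S_0)\leq2\varepsilon$ and $|f(x^k)-f^*|\leq3M\varepsilon$.
\end{Remark}

\begin{Remark}
Exact answers are essential, as they are for deciding the rank of a matrix. Finitely many calls with positive absolute tolerances cannot distinguish $g=0$ from $g=\delta\|x-a\|^2$ when $\delta$ is small enough. Also, our complexity bounds count calls only. We make no claim about arithmetic cost.
\end{Remark}

\section{Preliminary Results}
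The first three lemmas are known, or follow quickly from known facts. The fourth is the basis of our impossibility results.

\begin{Lemma}\label{const}
If a faithfully convex $g:\R^n\to\R$ is constant on a nondegenerate segment with direction $v$, then $g(x+tv)=g(x)$ for all $x\in\R^n$ and $t\in\R$.
\end{Lemma}
\begin{proof}
Let $y$ lie on the segment. Then $g$ is constant on $y+\R v$, and hence
\[
g(x+tv)=\lim_{\lambda\downarrow0}g\big((1-\lambda)x+\lambda(y+tv/\lambda)\big)\leq\lim_{\lambda\downarrow0}\big((1-\lambda)g(x)+\lambda g(y)\big)=g(x).
\]
Replacing $(x,t)$ by $(x+tv,-t)$ gives the reverse inequality.
\end{proof}

\begin{Lemma}\label{slices}
Let $E$ be a subspace with orthogonal projection $\pi$.
\begin{enumerate}[(i)]
\item If $C=\{x:c_i(x)\leq0,\ i=1,\dots,p\}$ with faithfully convex $c_i:\R^n\to\R$, then $C$ has no jumps along $E$.
\item If $C$ is a polytope, there is $\kappa=\kappa(C,E)>0$ with $\dist(x,C_z)\leq\kappa\|\pi x-z\|$ for all $x\in C$ and $z\in\pi C$.
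\item Suppose that $C$ has uncountably many jumps along $E$. Then there are a linear $f$, a number $\rho>0$ and an uncountable compact set $\Theta\subset\pi C$ such that each $\theta\in\Theta$ is a limit of points $z_m\in\pi C$ with $\min_{C_{z_m}}f\geq\min_{C_\theta}f+\rho$.
\end{enumerate}
\end{Lemma}
\begin{proof}
If $z_m\to z$ and $C_{z_m}\to D$, then $D$ is a compact convex subset of $C_z$. By the Blaschke selection theorem, $z$ is a jump exactly when this happens with $D\neq C_z$.

(i) Take $y\in D$, points $y_m\in C_{z_m}$ tending to $y$, and $x$ in the relative interior of $C_z$. The points $x_m=y_m+x-y$ tend to $x$ and satisfy $\pi x_m=z_m$. If $c_i(x)<0$, then $c_i(x_m)<0$ for large $m$. If $c_i(x)=0$, then $c_i$ attains its maximum over $C_z$ at a relative interior point, so it is constant on $C_z$. Lemma \ref{const} then gives $c_i(x_m)=c_i(y_m)\leq0$. Thus $x_m\in C_{z_m}$ for large $m$, and $x\in D$. As $D$ is closed, $D=C_z$.

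(ii) This is Hoffman's error bound \cite{Hoffman} for the linear system that defines $C_z$.

(iii) For a linear $f$, the function $v_f(z)=\min_{C_z}f$ is bounded and lower semicontinuous on $\pi C$. Let $\bar v_f$ be its upper semicontinuous envelope. Then the sets $\Theta_{f,\rho}=\{z:\bar v_f(z)-v_f(z)\geq2\rho\}$ are compact. At a jump $z$, some linear $f$ with rational coefficients strictly separates a point of $C_z\setminus D$ from $D$, so that $\min_Df>v_f(z)$. Hence $z\in\Theta_{f,\rho}$ for some rational $\rho>0$. One of these countably many sets is therefore uncountable, and we take it as $\Theta$.
\end{proof}

\begin{Lemma}\label{cut}
Let $K\subset\R^d$ be a convex body with centroid $c$. Let $p\in K$ and $z=(dc+p)/(d+1)$. Then for every $a\neq0$,
\[
\vol\{y\in K:\ip{a}{y-z}\leq0\}\leq e^{-1/7}\vol K.
\]
\end{Lemma}
\begin{proof}
By Gr\"unbaum's inequality \cite{Grunbaum}, the set $\{y\in K:\ip{a}{y-c}\geq0\}$ has volume at least $e^{-1}\vol K$. The map $y\mapsto(dy+p)/(d+1)$ sends it into $\{y\in K:\ip{a}{y-z}\geq0\}$, and multiplies volumes by $(d/(d+1))^d\geq e^{-1}$. It remains to note that $1-e^{-2}\leq e^{-1/7}$.
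\end{proof}

For the last lemma, consider an algorithm with real output that makes its calls in an open set $\Omega\subset\R^d$. By a \emph{random family} $h$ we mean functions
\[
h_w=\phi_0+\sum_{j\geq1}w_j\phi_j .
\]
Here $\phi_j\in C^1(\Omega)$, the series $\sum_j(|\phi_j|+\|\nabla\phi_j\|)$ converges locally uniformly, and the $w_j$ are independent and uniform on $(0,1)$. A sequence of families \emph{converges} to $h$ if, for each $j$ and each $w$, the corresponding functions converge to $\phi_j$ and to $h_w$ pointwise, together with their gradients. For a Borel set $I\subset\R$, let $P(h,I)$ be the probability, over $w$ and the seed, that the algorithm applied to $h_w$ stops with output in $I$.

\begin{Lemma}\label{hide}
Let $\Theta$ be an uncountable compact metric space. For $\theta\in\Theta$ let $h^\theta$ be a random family, with terms $\phi_j^\theta(x)$ that are Borel in $(\theta,x)$. Let $\Sigma_\theta\subset\Omega$ be pairwise disjoint sets such that $\{(\theta,x):x\in\Sigma_\theta\}$ is Borel. Assume that for every $\theta$ and all distinct $x^1,\dots,x^k\in\Omega\setminus\Sigma_\theta$,
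\begin{equation}\label{span}
\mbox{the vectors }\big(\phi_j^\theta(x^i),\nabla\phi_j^\theta(x^i)\big)_{i\leq k},\ j\geq1,\mbox{ span }\R^{(d+1)k}.
\end{equation}
Then for every algorithm there is $\theta\in\Theta$ such that
\[
\liminf_{m\to\infty}P(\tilde h^m,I)\geq P(h^\theta,I)
\]
for every Borel set $I$ and every sequence of random families $\tilde h^m$ converging to $h^\theta$.
\end{Lemma}
\begin{proof}
By inserting calls whose answers are ignored, we may assume that the algorithm never repeats a point, and that it keeps making calls after it has stopped.

\emph{Step 1: the law of the answers.} Fix a random family, the seed, integers $k\geq1$ and $J\geq N:=(d+1)k$, and the weights $w_j$ with $j>J$. Put $u=(w_1,\dots,w_J)$. A vector $y\in\R^N$, read as a list of $k$ answers, determines the first $k+1$ points of call. The true answers at the first $k$ of them have the form $A(y)u+b(y)$, where the $N\times J$ matrix $A(y)$ has the first $J$ vectors in \eqref{span} as its columns. The run produces $y$ exactly when $A(y)u+b(y)=y$.

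For a matrix $A$ of rank $N$ define
\[
p(A,c)=\det(AA^T)^{-1/2}\,\vol_{J-N}\{u\in(0,1)^J:Au=c\}.
\]
We claim that, for every Borel set $Y\subset\R^N$ on which $A(y)$ has rank $N$,
\begin{equation}\label{density}
\mathrm{Prob}_u(\mbox{the run produces some }y\in Y)=\int_Yp\big(A(y),y-b(y)\big)\,dy.
\end{equation}
Indeed, the $i$th row of $A(y)$ and the $i$th entry of $b(y)$ depend only on $y_1,\dots,y_{i-1}$. Apply Fubini's theorem to slice $\R^J$ by the value of $y_1$, then each slice by the value of $y_2$, and so on. On a slice where $y_1,\dots,y_{i-1}$ are fixed, $y_i$ is an affine function of $u$. Its slope is the distance of the $i$th row from the span of the earlier rows. Slices on which this slope vanishes contribute nothing, by the rank assumption. The product of the $N$ slopes is $\det(AA^T)^{1/2}$, which proves \eqref{density}. (Similar arguments for adaptive linear information appear in \cite{TWW}.)

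The function $p$ is lower semicontinuous on the pairs $(A,c)$ with $A$ of rank $N$. To see this, order the columns so that $A=(A_1,A_2)$ with $A_1$ invertible. Then
\[
p(A,c)=|\det A_1|^{-1}\vol_{J-N}\{u'\in(0,1)^{J-N}:A_1^{-1}(c-A_2u')\in(0,1)^N\},
\]
and Fatou's lemma applies because the cube is open.

\emph{Step 2: the algorithm misses $\Sigma_\theta$.} The space $\Theta$ carries a Borel probability measure without atoms. Draw $\theta$ from it, independently of $w$ and the seed, and run the algorithm on $h^\theta_w$. Fix the seed. We show by induction that almost surely no call lies in $\Sigma_\theta$. This holds for the first call, since a point lies in at most one $\Sigma_\theta$.

Suppose it holds for the first $k$ calls. Let $Y_\theta$ be the set of $y\in\R^N$ for which the next call lies in $\Sigma_\theta$. Each $y$ belongs to at most one $Y_\theta$. By Fubini's theorem, $Y_\theta$ is thus Lebesgue null for almost every $\theta$. By \eqref{density}, for each $J$ the event that $y\in Y_\theta$ and $A(y)$ has rank $N$ has probability zero. By \eqref{span} and the induction hypothesis, almost surely $A(y)$ has rank $N$ for some $J$. This completes the induction.

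By Fubini's theorem again, we can fix a $\theta$ such that, for almost every $w$ and almost every seed, no call lies in $\Sigma_\theta$.

\emph{Step 3: passage to the limit.} Fix $k$ and $J$. Let $A,b$ refer to $h^\theta$ and let $A_m,b_m$ refer to $\tilde h^m$. Given the seed, let $Y$ consist of those $y\in\R^N$ for which $A(y)$ has rank $N$ and the algorithm has stopped within $k$ calls with output in $I$. For $y\in Y$ we have $A_m(y)\to A(y)$ and $b_m(y)\to b(y)$. In particular $A_m(y)$ has rank $N$ for large $m$.

Apply \eqref{density} to $\tilde h^m$ on the part of $Y$ where $A_m(y)$ has rank $N$, and integrate over the seed and the weights $w_j$ with $j>J$. Fatou's lemma and the lower semicontinuity of $p$ give
\[
\liminf_mP(\tilde h^m,I)\geq\mathrm{Prob}(\mbox{the run on }h^\theta_w\mbox{ produces some }y\in Y).
\]
Let $J\to\infty$ and then $k\to\infty$. By Step 2 and \eqref{span}, the right side tends to $P(h^\theta,I)$.
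\end{proof}

\section{Algorithm for (SBP) with faithfully convex lower level objective function}
The algorithm first removes the directions in which $g$ is constant. The remaining problem has a unique minimizer, which we enclose by cutting planes. The usual analysis of such methods controls only the volume of the enclosure, whereas we need its diameter. We therefore test two well separated points and cut at the \emph{worse} one.

\medskip
\noindent\textbf{Algorithm for (SBP) with certified stopping: (SBP-CS)}
\begin{enumerate}
\item Choose $\bar x$ and $\tau>0$ with $\bar x+\tau\B\subset C$. Set $E=\R\nabla g(\bar x)$ and $L=\{0\}$. While $E+L\neq\R^n$, choose a unit vector $v\perp E+L$ and compute $p=\nabla g(\bar x+\tau v)$.
\begin{enumerate}
\item If $\ip pv=0$, replace $L$ by $L+\R v$.
\item Otherwise replace $E$ by $E+\R p$.
\end{enumerate}
\item Let $d=\dim E$ and let $\pi$ be the projection onto $E$. If $d=0$, return $T=C$. Otherwise set $K_0=\pi C$ and $k=0$. List the jumps of $C$ along $E$ as $\zeta_0,\zeta_1,\dots$; the list may be finite or empty.
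\item Let $T_k=C\cap\pi^{-1}(K_k)$ and
\[
\Delta_k=\sup\{\dist(x,C_z):x\in T_k,\ z\in K_k\}.
\]
If $\Delta_k\leq\varepsilon$, return $T=T_k$.
\item If $\zeta_k$ exists, make a call at some $x\in C_{\zeta_k}$. If $\ip{\nabla g(x)}{y-x}\geq0$ for all $y\in C$, return $T=C_{\zeta_k}$.
\item Let $c$ be the centroid of $K_k$, and let $p',p''\in K_k$ satisfy $\|p'-p''\|=\diam K_k$. Make calls at two points of $C$ whose projections are
\[
\frac{dc+p'}{d+1}\quad\mbox{and}\quad\frac{dc+p''}{d+1}.
\]
Let $x^k$ be one of the two at which $g$ is largest. Set
\[
K_{k+1}=\{z\in K_k:\ip{\nabla g(x^k)}{z-\pi x^k}\leq0\},
\]
increase $k$ by one, and go to Step 3.
\end{enumerate}

\begin{Remark}
Step 3 needs no call. If $C$ is described by finitely many affine or analytic convex inequalities, Step 4 is void by Lemma \ref{slices}(i).

The algorithm can be made Borel. The quantity $\Delta_k$ and the envelopes $\bar v_f$ that detect jumps involve only suprema of lower semicontinuous functions of $z$, and these may be taken over the projections of the rational points of $C$. The choices of points are then covered by the Kuratowski--Ryll-Nardzewski theorem, and the listing of the jumps by the Lusin--Novikov theorem \cite[Theorems 12.13 and 18.10]{Kechris}.
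\end{Remark}

Put $V=\max_Cg-\alpha$, and for $t>0$ put
\[
\gamma(t)=\min\{g(x)-\alpha:x\in C,\ \dist(x,S_0)\geq t\},
\]
with $\gamma(t)=V$ if there is no such $x$. The function $\gamma$ is nondecreasing, and it is positive when $V>0$. The algorithm knows neither $V$ nor $\gamma$.

\begin{Theorem}\label{upper}
Let $g$ be faithfully convex, and let $C$ have at most countably many jumps along each subspace. Then (SBP-CS) stops, and its output satisfies \eqref{encl}. If $C$ is a polytope and $d\geq1$, the number of calls is at most
\begin{equation}\label{count}
n+1+14\,d\,\ln\frac{V}{\gamma\big(\varepsilon/(2\kappa(d+1))\big)},
\end{equation}
where $\kappa$ is the constant of Lemma \ref{slices}(ii).
\end{Theorem}
\begin{proof}
We begin with Step 1. In case (a), the derivative of $t\mapsto g(\bar x+tv)$ is nondecreasing and vanishes at $0$ and at $\tau$. So $g$ is constant on a segment with direction $v$. By Lemma \ref{const}, $g$ is at all times invariant under translations by $L$. Hence every gradient is orthogonal to $L$, and $E\perp L$. In case (b) we have $p\notin E$. Thus $\dim E+\dim L$ grows by one in each pass, and Step 1 ends after at most $n+1$ calls with $L=E^\perp$. It follows that $g=g\circ\pi$ and that $E$ is the span of all gradients of $g$. If $d=0$, then $S_0=C$ and we are done, so let $d\geq1$.

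If $x,x'\in S_0$, then $g$ is constant on $[x,x']$. By Lemma \ref{const}, $x-x'$ is orthogonal to all gradients, so $\pi x=\pi x'$. Therefore
\[
S_0=C_{z^*}\quad\mbox{for a single point }z^*\in K_0 .
\]
Since $K_0$ has nonempty interior in $E$, this also shows that $V>0$.

Consider Step 5 and put $\delta_k=\diam K_k/(2(d+1))$. The projections of the two test points are $2\delta_k$ apart, so one of them is at least $\delta_k$ away from $z^*$. Since $\dist(x,S_0)\geq\|\pi x-z^*\|$, the worse point satisfies
\[
g(x^k)\geq\alpha+\gamma(\delta_k).
\]
In particular $\nabla g(x^k)\neq0$, and the cut keeps every $z\in K_k$ with $g(z)\leq\alpha+\gamma(\delta_k)$. By convexity, $g\leq\alpha+\lambda V$ on $z^*+\lambda(K_0-z^*)$ for $0\leq\lambda\leq1$. As $\delta_k$ is nonincreasing, induction gives
\[
K_{k+1}\supset z^*+\frac{\gamma(\delta_k)}{V}(K_0-z^*).
\]
So each $K_k$ is a convex body in $E$ containing $z^*$. On the other hand, Lemma \ref{cut} gives $\vol K_{k+1}\leq e^{-(k+1)/7}\vol K_0$. Comparing volumes, we obtain
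\begin{equation}\label{rate}
\gamma(\delta_k)\leq Ve^{-(k+1)/(7d)}.
\end{equation}

The output is correct. In Step 3 we have $z^*\in K_k$, so $S_0\subset T_k\subset S_0+\Delta_k\B$. In Step 4 the test holds exactly when $x\in S_0$, that is, when $\zeta_k=z^*$, and then $T=S_0$.

Suppose that the algorithm never stops. Then $z^*$ is not a jump, for otherwise Step 4 would find it. By \eqref{rate} we have $\diam K_k\to0$. The continuity of $z\mapsto C_z$ at $z^*$ then gives $\Delta_k\to0$, a contradiction.

Finally let $C$ be a polytope. Then Step 4 is void and $\Delta_k\leq\kappa\diam K_k$. If Step 5 is reached with index $k$, then $\delta_k>\varepsilon/(2\kappa(d+1))$, and \eqref{rate} bounds $k+1$. Each pass through Step 5 costs two calls, which gives \eqref{count}.
\end{proof}

This proves (b)$\Rightarrow$(c) in Theorem \ref{main}. Under the error bound \eqref{heb}, the count \eqref{count} is at most $14\,dr\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. By the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}, every real analytic $g$ satisfies \eqref{heb} on a polytope for some $c$ and $r$. We now show that knowing $c$ and $r$ would save at most an absolute constant factor in the worst case, as $\varepsilon\to0$.

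\begin{Theorem}\label{lower}
Let $r\geq2$, $C=[-1,1]^n$ and $f(x)=x_n$. There is $c=c(n,r)>0$ with the following property. Suppose that a deterministic algorithm makes its calls in $C$, and returns $f^*$ within $\varepsilon$ for every strictly convex $g$ that satisfies $V\leq3$ and \eqref{heb}. Let $J\geq1$ be an integer with $r\,16^{J+1}<\varepsilon^{1-r}$. Then the algorithm makes more than $(n-1)J$ calls for some such $g$.
\end{Theorem}
\begin{proof}
Let $m=n-1$ and write $x=(u,y)\in\R^m\times\R$. Suppose that $mJ$ calls always suffice. We may assume that exactly $mJ$ calls are made, and we split them into $J$ rounds of $m$ calls. Put
\[
\lambda_j=2^{-j},\quad\rho_j=8^{-j},\quad\eta=\frac1{16m},\quad\delta=\frac{\lambda_J\rho_J}{16},\quad b_1=0,\quad b_{j+1}=b_j+\frac{\lambda_j\rho_j}4 .
\]
We construct centres $c^0=0,c^1,\dots,c^J\in\R^m$ and one convex function, called a piece, for each call.

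At a call $(u,y)$ in round $j$, choose an index $i$ that maximizes $|u_i-c_i^{j-1}|$ among the indices not yet used in this round. Set $c_i^j=c_i^{j-1}\pm\rho_j$, with the sign for which $|u_i-c_i^j|=|u_i-c_i^{j-1}|+\rho_j$. The new piece is the function
\[
u\mapsto b_j+\lambda_j|u_i-c_i^j|+\eta\|u-c^{j-1}\|^2 .
\]
The maximum of the pieces of round $j$ is
\[
G_j(u)=b_j+\lambda_jt_j+\eta\|u-c^{j-1}\|^2,\qquad t_j=\|u-c^j\|_\infty .
\]
After the last round we add one of the two pieces $P_\pm(u,y)=b_{J+1}+\eta\|u-c^J\|^2\mp\delta y$.

We claim that, at each point of call, no later piece exceeds the maximum of the pieces defined up to that call. Let the call belong to round $j$. For later pieces of the same round the claim follows from the choice of $i$. Moreover $t_j\geq\rho_j$ at this point. Now $\|u-c^j\|^2-\|u-c^{j-1}\|^2\leq2m\rho_jt_j$, so $t_j\geq\rho_j$ implies
\[
G_{j+1}(u)-G_j(u)\leq\lambda_jt_j\Big(\frac14+\frac12+\frac1{16}-1+\frac18\Big)<0,\qquad t_{j+1}\geq\rho_j-\rho_{j+1}\geq\rho_{j+1}.
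\]
In the same way, $t_J\geq\rho_J$ and $|y|\leq1$ imply $P_\pm(u,y)<G_J(u)$. The claim follows by induction.

On the segment $\{c^J\}\times[-1,1]$ the last piece dominates. Indeed, $\|c^J-c^j\|_\infty\leq\rho_j/7$ and $\rho_j\leq\lambda_j/4$ give
\[
G_j(c^J)\leq b_j+\frac{\lambda_j\rho_j}7+\frac1{16}\Big(\frac{8\rho_j}7\Big)^2\leq b_{j+1}-\frac{17}{196}\lambda_j\rho_j\leq b_{J+1}-\frac43\delta ,
\]
whereas $P_\pm\geq b_{J+1}-\delta$ there.

Fix $\tau=\delta/(3(mJ+2))$ in advance, and subtract $k\tau$ from the $k$th piece for $1\leq k\leq mJ+1$. Take the maximum of all pieces, convolve it with a fixed smooth even probability density supported in $(\tau/4)\B$, and add $|y|^r$. Call the result $g_\pm$. All pieces are $1$-Lipschitz on $[-2,2]^n$. By the claim, the answer to the $k$th call thus depends only on the first $k$ pieces. So the construction is consistent, and $g_+$ and $g_-$ give the same answers.

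Near the segment, $g_\pm$ differs from $\eta\|u-c^J\|^2\mp\delta y+|y|^r$ by a constant. Its minimizer therefore has $y=\pm(\delta/r)^{1/(r-1)}$. By the assumption on $J$, the two optimal values differ by more than $2\varepsilon$, so the algorithm fails on one of them.

It remains to check that $g_\pm$ is admissible. The convolved maximum takes values in $[-\tau,1]$ on $C$, so $V\leq3$. Also $g_\pm$ is the sum of a convex function and $\eta\|u\|^2+|y|^r$, so it is strictly convex. Since $|y|^r$ is uniformly convex of degree $r$, the minimizer $(u^*,y^*)$ satisfies
\[
g_\pm(u,y)-\alpha\geq\eta\|u-u^*\|^2+c_r|y-y^*|^r
\]
for some $c_r>0$. On $C$ this gives \eqref{heb} with a constant depending only on $n$ and $r$.
\end{proof}

For strictly convex $g$ we have $d=n$ and $\kappa=1$. Theorems \ref{upper} and \ref{lower} therefore both give the order $nr\ln(1/\varepsilon)$ on this class.

\section{(SBP) problems with no stopping criterion}
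We now show that each condition in Theorem \ref{main}(b) is necessary. A single function that is not faithfully convex is already an obstruction. After a translation and a dilation, which do not affect (G1) and (G2), we may assume that $[-1,1]^n\subset C$.

\begin{Theorem}\label{noclass}
Let $q:\R\to\R$ be convex and differentiable, with $q=0$ on $[-1,0]$ and $q>0$ on $(0,\infty)$. Let $f(x)=x_2$ and $1\leq s\leq n-1$. No algorithm returns $f^*$ within $1/3$, with probability at least $2/3$, for every $g$ of the form \eqref{risk}. This remains true if the algorithm is told that $\alpha=0$ and $\dim S_0=s$.
\end{Theorem}
\begin{proof}
By convexity, $q\geq0$ everywhere and $q'>0$ on $(0,\infty)$. For $\theta\in[-1,1]$ put
\[
\Sigma_\theta=\{\theta\}\times[-1,1]^s\times\{0\}^{n-s-1}.
\]
Let $(a_j,b_j)$ enumerate the rational pairs with $\|a_j\|<1$ and $|b_j|<1$. Set $\phi_0^\theta=0$ and
\[
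\phi_j^\theta(x)=
\begin{cases}
2^{-j}q(\ip{a_j}{x}-b_j)&\mbox{if }-1<\ip{a_j}{y}-b_j<0\mbox{ for all }y\in\Sigma_\theta,\\
0&\mbox{otherwise.}
\end{cases}
\]

We verify \eqref{span}. If it fails, there are distinct points $x^1,\dots,x^k\notin\Sigma_\theta$, $k\geq1$, and nonzero pairs $(\lambda_i,\mu_i)\in\R\times\R^n$ with
\[
\sum_{i=1}^k\big(\lambda_i\phi_j^\theta(x^i)+\ip{\mu_i}{\nabla\phi_j^\theta(x^i)}\big)=0\quad\mbox{for all }j\geq1.
\]
The convex hull of $\Sigma_\theta\cup\{x^1,\dots,x^k\}$ has an extreme point outside $\Sigma_\theta$, say $x^1$. Then $x^1$ is not in the convex hull $D$ of $\Sigma_\theta\cup\{x^2,\dots,x^k\}$. Separating and rescaling, we find a nonempty open set of pairs $(a,b)$ with $\|a\|<1$, $|b|<1$,
\[
t:=\ip{a}{x^1}-b>0\quad\mbox{and}\quad-1<\ip{a}{y}-b<0\ \mbox{ for all }y\in D.
\]
For the rational pairs in this set, and by continuity for all of them,
\[
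\lambda_1q(t)+q'(t)\ip{\mu_1}{a}=0 .
\]
Varying $a$ with $t$ fixed gives $\mu_1=0$, and then $\lambda_1=0$. This contradiction proves \eqref{span}.

The function $h_w^\theta$ is nonnegative and vanishes on $\Sigma_\theta$. It is positive elsewhere, by \eqref{span} with $k=1$. So for $g=h^\theta_w$ we have $S_0=\Sigma_\theta$ and $f^*=-1$. Given an algorithm, take $\theta$ from Lemma \ref{hide} and put
\[
\tilde h^m_w(x)=h_w^\theta(x)+q(-x_2)/m .
\]
This function is also of the form \eqref{risk}. It has $\alpha=0$, $S_0=\Sigma_\theta\cap\{x_2\geq0\}$ and $f^*=0$. With $I=[-4/3,-2/3]$, a correct algorithm would have $P(h^\theta,I)\geq2/3$ and $P(\tilde h^m,I)\leq1/3$ for every $m$. This contradicts Lemma \ref{hide}.
\end{proof}

\begin{Remark}
The number of calls in Theorem \ref{upper} must depend on $g$. Indeed, consider an algorithm that always stops after a prescribed number of calls, and take $\theta$ as above. On $h^\theta_w$ its output lies in $(-\infty,0]$ or in $(0,\infty)$ with probability at least $1/2$. Choose $a\in\Sigma_\theta$ with $a_2=1$ in the first case and $a_2=-1$ in the second. The function $h^\theta_w+\|x-a\|^2/m$ is strictly convex and has $f^*=a_2$. By Lemma \ref{hide}, the error on it is at least $1$ with probability at least $1/2-o(1)$. So the obstruction found in \cite{Zhang} holds already in the plane, and for all randomized algorithms.
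\end{Remark}

\begin{Theorem}\label{noset}
Suppose that $C$ has uncountably many jumps along a subspace $E$. Then there are a linear $f$ and $\varepsilon>0$ such that no algorithm returns $f^*$ within $\varepsilon$, with probability at least $2/3$, for every convex entire $g$.
\end{Theorem}
\begin{proof}
Take $f$, $\rho$ and $\Theta$ from Lemma \ref{slices}(iii), put $\varepsilon=\rho/3$, and identify $E$ with $\R^d$. With $\beta$ running over multi-indices, define
\[
H_w(z)=e^{\|z\|^2}-1+\sum_{|\beta|\geq2}w_\beta c_\beta z^\beta .
\]
Choose $0<c_\beta\leq1/\beta!$ so small that $\sum_\beta c_\beta\|\nabla^2z^\beta\|\leq e^{\|z\|^2}$ on $\R^d$. The Hessian of $e^{\|z\|^2}$ is at least $2e^{\|z\|^2}$ times the identity. Hence $H_w$ is entire and strongly convex, with minimizer $0$.

Put $h_w^\theta(z)=H_w(z-\theta)$ and $\Sigma_\theta=\{\theta\}$. By Hermite interpolation, a polynomial can have prescribed values and gradients at finitely many points different from $\theta$, and value and gradient zero at $\theta$. This is \eqref{span}.

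The function $g=h^\theta_w\circ\pi$ is convex and entire, and $S_0=C_\theta$. A call to $g$ at $x$ is simulated by a call to $h_w^\theta$ at $\pi x$. Given an algorithm, we may therefore apply Lemma \ref{hide} in $\R^d$ and obtain a point $\theta\in\Theta$. Let $z_m\to\theta$ be as in Lemma \ref{slices}(iii), and put $\tilde h^m_w(z)=H_w(z-z_m)$. These families converge to $h^\theta$, and their optimal values exceed $\min_{C_\theta}f$ by at least $3\varepsilon$. Let $I$ be the closed interval of radius $\varepsilon$ about $\min_{C_\theta}f$. A correct algorithm would have $P(h^\theta,I)\geq2/3$ and $P(\tilde h^m,I)\leq1/3$, which contradicts Lemma \ref{hide}.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b) in Theorem \ref{main}]
If $C$ has uncountably many jumps along some subspace, then (a) fails by (G1) and Theorem \ref{noset}.

Suppose next that some $g_0\in\G$ is affine on a nondegenerate segment but not on the line through it. Restrict $g_0$ to this line and subtract that affine function. The result is nonnegative, and its zero set is a closed interval with nonempty interior, different from the whole line. After an affine change of the parameter we obtain a function
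\[
q(t)=g_0(\bar x+tv)-\lambda t-\mu
\]
as in Theorem \ref{noclass}. Apply (G2) with $T_jx=\bar x+(\ip{a_j}{x}-b_j)v$. It shows that every function \eqref{risk} built from this $q$ belongs to $\G$. Hence (a) fails.
\end{proof}

\section{Examples}

\subsection{How smooth must the lower level objective be?}
Let $(M_k)$ be a logarithmically convex sequence with $M_0=1$ and $M_k\geq k!$. Let $\G_M$ consist of the convex $C^\infty$ functions such that on every compact set, for some constants $A$ and $B$,
\begin{equation}\label{dc}
\|D^kg(x)\|\leq AB^kM_k\quad\mbox{for all }k\geq0.
\end{equation}
This is a smoothness class.

\begin{Theorem}
Let $C$ be described by finitely many real analytic convex inequalities on $\R^n$. Then the statements of Theorem \ref{main} hold for $\G_M$ if and only if $\sum_{k\geq1}M_{k-1}/M_k=\infty$.
\end{Theorem}
\begin{proof}
By Lemma \ref{slices}(i), $C$ has no jumps. We use the Denjoy--Carleman theorem \cite[Theorems 1.3.5 and 1.3.8]{Hormander}. If the series diverges, a function on $\R$ that satisfies \eqref{dc} and vanishes on an interval vanishes identically. Applied to the restriction of $g$ to a line, minus an affine function, this shows that $g$ is faithfully convex. If the series converges, some nonzero nonnegative function on $\R$ with compact support satisfies \eqref{dc}. Its second primitive, as a function of $x_1$, belongs to $\G_M$ and is not faithfully convex.
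\end{proof}

Thus a stopping criterion exists for analytic $g$, but for no Gevrey class $M_k=(k!)^s$ with $s>1$. For $M_k=k!\prod_{j=1}^k\ln^s(j+e)$ with $s\geq0$, it exists exactly when $s\leq1$.

\subsection{A second-order cone constraint}
The condition on $C$ can fail for quite ordinary sets. Let
\[
C=\{x\in\R^4:x_1^2\leq x_2x_3,\ 0\leq x_2,x_3,x_4\leq1\},
\]
and let $\pi$ delete the third coordinate. On the slice over $(0,0,s)$ the variable $x_3$ fills $[0,1]$. On the slice over $(t,t^2,s)$, with $0<t\leq1$, it equals $1$. So $(0,0,s)$ is a jump for every $s\in[0,1]$. By Theorem \ref{noset}, this set admits no stopping criterion even for entire lower level objectives.

\subsection{Quadratic growth with an unknown constant}
In \cite{DDPR}, $g$ is required to be smooth only near $C$. Suppose accordingly that $C=[-1,1]^2$ and that calls are made in $\Omega=(-2,2)^2$. We show that for $f(x)=x_2$ there is no stopping criterion, even if $g$ is analytic on $\Omega$ and satisfies \eqref{heb} with $r=2$ and some unknown $c$.

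For $\theta\in[-1,1]$ put $s=x_1-\theta$ and
\[
h_w^\theta(x)=s^2\psi(x),\qquad\psi(x)=\frac1{5-x_2^2}+\sum_\beta w_\beta c_\beta x^\beta .
\]
With subscripts on $\psi$ denoting partial derivatives, the Hessian of $h^\theta_w$ is
\[
\begin{pmatrix}1&0\\0&s\end{pmatrix}
\begin{pmatrix}2\psi+4s\psi_1+s^2\psi_{11}&2\psi_2+s\psi_{12}\\2\psi_2+s\psi_{12}&\psi_{22}\end{pmatrix}
\begin{pmatrix}1&0\\0&s\end{pmatrix}.
\]
For $w=0$ the middle matrix has positive diagonal and determinant $4(5-x_2^2)^{-3}$. If the $c_\beta>0$ are small enough, then $\psi$ is analytic near $\overline\Omega$, while on $\overline\Omega$ we have $\psi\geq1/10$ and the middle matrix stays positive definite. So $h_w^\theta$ is convex on $\Omega$. The supremum of its tangent planes extends it to a convex function on $\R^2$.

Condition \eqref{span} holds with $\Sigma_\theta=\{x\in\Omega:x_1=\theta\}$, by Hermite interpolation. Both $h_w^\theta$ and $h_w^\theta+x_2^2/m$ satisfy \eqref{heb} with $r=2$. Their optimal values are $f^*=-1$ and $f^*=0$. Lemma \ref{hide} now gives a contradiction as in Theorem \ref{noclass}. In particular, analyticity on $\R^n$ cannot be weakened to analyticity near $C$.

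\subsection{Semialgebraic lower level objectives}
Theorem \ref{main} concerns smoothness classes, and some such hypothesis is needed. For the class of continuously differentiable convex semialgebraic functions, which satisfies neither (G1) nor (G2), a stopping criterion exists on every $C$. The reason is different: such a function can be identified in the limit, in the sense of Gold \cite{Gold}, and a guessed minimizer can be verified.

Make calls at a sequence $x^1,x^2,\dots$ that is dense in $\R^n$, and put
\[
Q_k=\{x\in C:\ip{\nabla g(x^i)}{x-x^i}\leq0\mbox{ for all }i\leq k\mbox{ with }x^i\in C\}.
\]
Each $Q_k$ contains $S_0$. If $x$ lies in every $Q_k$, then $\ip{\nabla g(y)}{y-x}\geq0$ for all $y\in C$. So $g$ is nondecreasing on every segment of $C$ starting at $x$, and $x\in S_0$. Hence $\min_{Q_k}f$ increases to $f^*$. Moreover, one call decides whether a given point of $C$ lies in $S_0$. It is therefore enough to produce a sequence of candidates, one of which solves \eqref{sbp}. We stop as soon as some verified candidate $x$ has $f(x)\leq\min_{Q_k}f+\varepsilon$.

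At stage $k$, for each $D\leq k$, choose if possible a nonzero polynomial $P$ of degree at most $D$ that vanishes at $(x^i,g(x^i))$ for all $i\leq k$. Only finitely many continuous functions $u$ on $\R^n$ satisfy $P(x,u(x))=0$. Indeed, on each open cell of a cylindrical decomposition \cite{BCR} adapted to $P$, the function $u$ is one of finitely many root branches, and the union of these cells is dense. For each such $u$, take as a candidate a minimizer of $f$ over $\argmin_Cu$.

Some nonzero polynomial, say of degree $D$, vanishes on the graph of $g$. The spaces of polynomials of degree at most $D$ that vanish at the first $k$ sample points decrease with $k$. They are eventually constant, and by density they then consist of polynomials vanishing on the whole graph. From that stage on, $g$ is one of the functions $u$, so the procedure stops. Unlike Theorem \ref{upper}, this argument gives no bound on the number of calls.

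\end{document}
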